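# Limits of Multiclass Risk Minimization Methods Based on Arbitrary Surrogate Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for multiclass methods are usually proved in two steps. A comparison inequality bounds the classification error by an excess surrogate risk, and a bound valid for all distributions controls that excess risk. We show that this approach cannot handle every learnable problem. The loss (convex or not), the parameter set and the decoding rule are arbitrary, provided that they are fixed before the data are seen. With countably many labels, we construct a class that is learned with expected error at most $1/n$ from $n$ noise-free samples, while the approach never certifies an error below $1/8$. With $K$ labels, $K$ large, we construct classes of Natarajan dimension $O(d)$, learnable to any fixed accuracy from $O(d)$ samples, on which it needs $\Omega(d\log K/\log\log K)$ samples to certify an error below $1/20$. Weighted voting with the hinge loss needs only $O(d\log K)$. Finally, on the first class, approximate empirical risk minimization with any fixed bounded loss is asymptotically no better than a coin flip, in the worst case over noise-free distributions and approximate minimizers.

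**Keywords:** multiclass classification, surrogate loss, comparison inequality, empirical risk minimization, learnability, weighted voting

## 1. Introduction

This paper asks whether every learnable multiclass problem can be solved by minimizing a surrogate risk.

Let $\mathcal X$ be a set of inputs and $\mathcal Y$ a set of labels, both countable. All distributions $D$ on $\mathcal X\times\mathcal Y$ below have finite support, which only strengthens the negative results. The error of a possibly randomized classifier $h$ is $\mathcal R_D(h)=\mathbb P\{h(X)\ne Y\}$. Given a class $\mathcal H$ of classifiers, we call $D$ *realizable*, or noise-free, if some $h\in\mathcal H$ has error zero. The goal is a small error on every realizable distribution, from $n$ independent samples.

The usual method replaces the error by a more tractable risk. A *scheme* consists of a nonempty set $\Theta$, a loss $\Psi:\Theta\times(\mathcal X\times\mathcal Y)\to[0,\infty)$, and a decoder that assigns a possibly randomized classifier $C(\theta)$ to each $\theta\in\Theta$. The scheme may depend on $\mathcal H$ and $n$, but not on the sample. Write

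$$\mathcal E_D(\theta)=\mathbb E_{z\sim D}\Psi(\theta,z),\qquad W(D)=\inf_{\theta\in\Theta}\mathcal E_D(\theta).$$

The analysis of a scheme has two parts. The first is a bound on the *estimation error*

$$e_n=\inf_{\hat\theta}\ \sup_D\ \mathbb E_{S\sim D^n}\big[\mathcal E_D(\hat\theta(S))-W(D)\big]. \tag{1}$$

The infimum is over all possibly randomized algorithms and the supremum is over all distributions. Uniform convergence, stability and online-to-batch arguments all give such bounds. The second part is a *comparison inequality*

$$\psi\big(\mathcal R_D(C(\theta))\big)\le\mathcal E_D(\theta)-W(D)+\eta\qquad\text{for all $\theta$ and all realizable $D$}. \tag{2}$$

Here $\psi:[0,1]\to[0,\infty)$ is convex with $\psi(0)=0$, and $\eta\ge0$ allows for an approximation error. If $e_n+\eta<\psi(\varepsilon)$, then by Jensen's inequality some algorithm has expected error below $\varepsilon$ on every realizable distribution. In this case we say that the scheme *certifies an error below $\varepsilon$* at sample size $n$.

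This pattern underlies the theory of convex classification methods (Lugosi and Vayatis, 2004; Zhang, 2004; Bartlett et al., 2006). Chen and Sun (2006) carry it out for the constrained comparison method with $K$ labels. There $\Theta$ is a set $\mathcal F_\lambda$ of weighted votes $\mathbf f$ of base classifiers, $\Psi(\mathbf f,(x,y))=\sum_{c\ne y}\phi(-f_c(x))$, and $C$ picks the largest component. Their Lemma 3.2 bounds $e_n$. Their Theorem 2.4 gives (2), with $\eta$ the largest approximation error of $\mathcal F_\lambda$ over realizable distributions. The resulting bounds grow with $K$, and it is natural to ask whether a better loss, base class or decoder could avoid this.

Learning itself has no such dependence. It is characterized by the DS dimension, even for infinitely many labels (Brukhim et al., 2022). Several particular principles are known to fall short of this characterization. Some minimizers of the empirical error need a factor $\log K$ more samples than others (Daniely et al., 2015). Some learnable classes defeat all proper learners (Daniely and Shalev-Shwartz, 2014), finite aggregations of proper learners (Asilis et al., 2025), or local regularization (Hou, 2026). Alon et al. (2021) show that a learnable class of partial functions need not extend to a class of total functions of finite VC dimension. These results keep the classification error as the loss, and a change of loss can remove such an obstacle (Example 3.1). For reductions to convex optimization, Chornomaz et al. (2025) prove lower bounds on the Euclidean dimension, which we do not restrict.

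We prove three results that apply to arbitrary surrogate losses.

1. There is a class with countably many labels, learnable with error $1/n$, on which no scheme certifies an error below $1/8$ at any sample size (Theorem 3.4).
2. On the same class, for every bounded loss and decoder not depending on $n$, some approximate empirical minimizers have expected error at least $1/2-o(1)$ on some realizable distributions (Theorem 3.7). This concerns the actual error and assumes neither (2) nor a bound on (1).
3. For large $K$, there are classes of Natarajan dimension $O(d)$, learnable to any fixed accuracy from $O(d)$ samples, on which every scheme needs $\Omega(d\log K/\log\log K)$ samples to certify an error below $1/20$ (Theorem 4.3). Weighted voting with the hinge loss matches this up to the factor $\log\log K$.

These are statements about guarantees that are uniform over distributions. They do not contradict consistency for each fixed distribution. Some restriction on schemes is also unavoidable. If $\Theta$ could depend on the sample, it could consist of the output of any learner. If (1) were restricted to realizable distributions, any learner would qualify with the classification error over all classifiers as its loss.

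Our starting point is Lemma 2.2 of Chen and Sun (2006), which derives a comparison inequality from a gap in the concavity of the optimal risk. We use the reverse implication: (2) forces such gaps in $W$. On the other hand, a small $e_n$ rules out a large gap between a distribution and its samples. We construct classes for which the two requirements conflict.

Section 2 establishes these properties of $W$. Section 3 applies them with infinitely many labels, and Section 4 with finitely many.

## 2. Bounding Optimal Risks by Concavity

In this section we fix a scheme with $e_n<\infty$ and an integer $M\ge10^6n$. The function $W$ is concave, being an infimum of linear functions. It is bounded on the distributions over any fixed finite set. We write $\delta_z$ for the point mass at $z$.

The first lemma sharpens the main converse lemma of Shalev-Shwartz et al. (2010). Their bound has additive terms that involve the range of the loss, and it is useful when $M$ is much larger than $n^2$. We need a version with no additive term and with $M$ proportional to $n$.

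**Lemma 2.1** *Let $\hat D_M$ be the empirical distribution of $M$ independent draws from $D$. Then*

$$W(D)-\mathbb E\,W(\hat D_M)\le2e_n.$$

**Proof.** Let $z_1,\dots,z_M$ be independent draws from $D$. For $a\in[0,1]^M$ with $\sum_ia_i\le1$, put

$$D_a=\sum_ia_i\delta_{z_i}+\Big(1-\sum_ia_i\Big)D,\qquad\Phi(a)=W(D)-\mathbb E\,W(D_a).$$

The function $\Phi$ is convex and $\Phi(0)=0$. Averaging $D_a$ over $z_i$ has the same effect as setting $a_i=0$. By Jensen's inequality, $\Phi$ as a function of $a_i$ is therefore smallest at $0$. Hence $\Phi$ is nonnegative and nondecreasing in each coordinate.

Let $w$ be uniform on the simplex $\{w\ge0:\sum_iw_i=1\}$ and independent of the $z_i$. Draw $n$ indices independently from $w$, and let $N_i$ count the occurrences of $i$. The corresponding examples form a sample $S$ from $D_w$. Given the indices and $S$, the mean of $w_i$ is $(1+N_i)/(M+n)$, and the unseen $z_i$ are still draws from $D$ independent of $w$. So the conditional mean of $D_w$ is $D_a$, where

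$$a_i=\frac{1+N_i}{M+n}\,I_{\{N_i\ge1\}}\le\frac{2N_i}M.$$

Every algorithm thus satisfies $\mathbb E\,\mathcal E_{D_w}(\hat\theta(S))=\mathbb E\,\mathcal E_{D_a}(\hat\theta(S))\ge\mathbb E\,W(D_a)$. Since $w$ and $N$ are independent of the $z_i$, we obtain

$$e_n\ge\mathbb E\,\Phi(w)-\mathbb E\,\Phi(2N/M). \tag{3}$$

We compare the two terms by a coupling. Recall that, for each $t$, the counts of $t$ draws from a uniformly random $w$ are uniform on the nonnegative integer vectors with sum $t$. If $t\ge n$, keeping $n$ of these $t$ units at random gives a vector distributed as $N$.

Write $w=\xi/\sum_i\xi_i$ with independent standard exponential variables $\xi_i$. Put $G_i=\lfloor\xi_i/10\rfloor$ and $t=\sum_iG_i$. The $G_i$ are independent geometric variables with a common parameter, so $G$ is uniform given $t$. The remainders $\xi_i-10G_i$ are independent of $G$. The event

$$A=\Big\{t\ge n,\ \sum_i\xi_i\le2M\Big\}$$

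depends only on $t$ and the remainders. On $A$, keep $n$ of the $t$ units of $G$ at random and call the result $N'$. Given $A$, the vector $N'$ is distributed as $N$, and $w\ge5N'/M$ in every coordinate.

The number of $i$ with $\xi_i\ge10$ is binomial with mean $Me^{-10}\ge45n$. Chebyshev's inequality gives $\mathbb P(A)\ge1-45/44^2-1/M\ge4/5$. By monotonicity and convexity,

$$\mathbb E\,\Phi(w)\ge\tfrac45\,\mathbb E\,\Phi(5N/M)\ge2\,\mathbb E\,\Phi(2N/M).$$

Now (3) and Jensen's inequality give

$$2e_n\ge\mathbb E\,\Phi(w)\ge\Phi(1/M,\dots,1/M)=W(D)-\mathbb E\,W(\hat D_M).\qquad■$$

The next lemma will let us treat unbounded losses in Section 4. The size of its constant is unimportant.

**Lemma 2.2** *Let $V$ be a random distribution on a fixed finite set, with mean $U$. Then*

$$W(U)-\mathbb E\,W(V)\le2(1+M^M)\,e_n.$$

**Proof.** Put $U^0=U$, and let $U^{t+1}$ be the empirical distribution of $M$ independent draws from $U^t$. Let $\tau$ be the first time at which $U^t$ is a point mass. For $t\ge1$, some atom of $U^t$ has mass at least $1/M$, so $U^{t+1}$ is a point mass with conditional probability at least $M^{-M}$. Hence $\mathbb E\tau\le1+M^M$.

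The sequence $U^t$ is a bounded martingale and is constant from time $\tau$ on. So $U^\tau=\delta_z$ with $z\sim U$. Applying Lemma 2.1 at each step before $\tau$ gives

$$W(U)-\mathbb E_{z\sim U}W(\delta_z)\le2e_n\,\mathbb E\tau.$$

Finally, $\mathbb E\,W(V)\ge\mathbb E_{z\sim U}W(\delta_z)$ by concavity. ■

We call a distribution *pure noise* if its label is uniform on $\{0,1\}$ and independent of the input. The important feature of the following theorem is that different blocks $Q_i$ may depend on each other in any way.

**Theorem 2.3** *Let $U_1,\dots,U_B$ and $Q_1,\dots,Q_B$ be random distributions on a fixed finite set. Suppose that for each $i$, given $U_i$, the block $Q_i$ is the empirical distribution of $M$ independent draws from $U_i$. Given all of these, let $T$ be the empirical distribution of $M$ independent draws from $\bar Q=\frac1B\sum_iQ_i$. Put $U=\frac1B\sum_i\mathbb EU_i$. Then $\mathbb ET=U$, and for every $\theta$,*

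$$\mathbb E\big[\mathcal E_T(\theta)-W(T)\big]\le\mathcal E_U(\theta)-\frac1B\sum_i\mathbb E\,W(U_i)+4e_n. \tag{4}$$

*Suppose also that (2) holds, that $U$ is pure noise, and that $T$ is realizable with probability at least $1-\beta$, where $0\le\beta\le1/2$. Then*

$$\psi\big(\tfrac12-\beta\big)\le W(U)-\frac1B\sum_i\mathbb E\,W(U_i)+4e_n+\eta. \tag{5}$$

**Proof.** We have $\mathbb ET=\mathbb E\bar Q=U$, so $\mathbb E\,\mathcal E_T(\theta)=\mathcal E_U(\theta)$. Lemma 2.1, concavity, and Lemma 2.1 again give

$$\mathbb E\,W(T)\ge\mathbb E\,W(\bar Q)-2e_n\ge\frac1B\sum_i\mathbb E\,W(Q_i)-2e_n\ge\frac1B\sum_i\mathbb E\,W(U_i)-4e_n.$$

This proves (4).

Let $A$ be the event that $T$ is realizable. Since $\mathbb E\,\mathcal R_T(C(\theta))=\mathcal R_U(C(\theta))\ge1/2$, we have $\mathbb E[I_A\mathcal R_T(C(\theta))]\ge1/2-\beta$. We use (2) on $A$, and the nonnegativity of the excess risk off $A$. By Jensen's inequality,

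$$\psi\big(\tfrac12-\beta\big)\le\mathbb E\,\psi\big(I_A\mathcal R_T(C(\theta))\big)\le\mathbb E\big[\mathcal E_T(\theta)-W(T)\big]+\eta.$$

Insert (4) and take the infimum over $\theta$. ■

## 3. Failure of Risk Minimization Schemes

In this section we construct a learnable class on which every scheme fails. We first note that the standard counterexamples to proper learning do not have this property.

**Example 3.1** The classes of Daniely et al. (2015) and Daniely and Shalev-Shwartz (2014) consist of classifiers $g_A$ that give the label $A$ to the points of a set $A$, and the label $*$ to all other points. They can be learned by least squares.

Let $\Theta$ be the finitely supported probability vectors on $\mathcal Y$, and let $\Psi(\theta,(x,y))=\|\theta-\delta_y\|_2^2$. The excess risk is the squared distance from $\theta$ to the law of $Y$, so $e_n\le1/n$. Put $t=n^{-1/3}$. Decode $\theta$ as $g_A$ if $A$ is the only label other than $*$ with $\theta_A>t$, and as the constant $*$ if there is no such $A$.

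Suppose that the error on a realizable distribution exceeds $2t$. Then either a label of probability zero has weight above $t$, or a label of probability above $2t$ has weight at most $t$. In both cases the excess risk is at least $t^2$. So (2) holds with $\psi(s)=t^2s$ and $\eta=2t^3$, and the scheme certifies an error below any $\varepsilon\in(3n^{-1/3},1]$.

We now define our class. Let $\mathcal X$ be the set of pairs $(u,c)$, where $u\in\mathbb N$ is a *name* and $c:\mathbb N\to\{0,1\}$ has finitely many ones. With $\oplus$ denoting addition modulo 2, put

$$\Delta\big((u,c),(u',c')\big)=c(u')\oplus c'(u).$$

Call a finite set $A\subset\mathcal X\times\{0,1\}$ *balanced* if $y\oplus y'=\Delta(x,x')$ for all $(x,y),(x',y')\in A$. Since $\Delta(x,x)=0$, a balanced set gives each input at most one label. Let $\mathcal Y$ consist of $0$, $1$ and the balanced sets. The class $\mathcal H_\infty$ contains, for each balanced $A$, the classifier

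$$h_A(x)=\begin{cases}y,&\text{if }(x,y)\in A,\\ A,&\text{if $x$ does not occur in $A$.}\end{cases}$$

Thus $\Delta$ acts as a similarity function that is not a kernel, in the spirit of Balcan and Blum (2006). Giving each classifier a private label is a device of Daniely et al. (2015), applied to partial functions by Pabbaraju (2024).

**Lemma 3.2** *Some learning rule has expected error at most $1/n$ on every distribution realizable by $\mathcal H_\infty$.*

**Proof.** If the sample contains a label $A$, output $h_A$. Otherwise output $x\mapsto y_1\oplus\Delta(x_1,x)$, where $(x_1,y_1)$ is the first example. This classifier is correct wherever the true label is binary. If $p$ is the probability of a nonbinary label, the expected error is $p(1-p)^n\le1/n$. ■

For an integer $P$, let $\mathcal X_P$ be the set of pairs $(u,c)$ with $u\le P$ and $c$ vanishing beyond $P$. Let $\Gamma$ be a finite graph whose vertices $p$ carry distinct names $u_p\le P$ and labels $y_p\in\{0,1\}$. Choose the vectors $c_p\in\{0,1\}^P$ uniformly at random, subject to

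$$c_p(u_q)\oplus c_q(u_p)=y_p\oplus y_q\qquad\text{for every edge }\{p,q\}. \tag{6}$$

Put $x_p=(u_p,c_p)$. We say that the examples $(x_p,y_p)$ are *generated from $\Gamma$*.

**Lemma 3.3** *The examples on any clique of $\Gamma$ form a balanced set. The examples on any set of vertices have the same law as if they were generated from the induced subgraph.*

**Proof.** The first claim restates (6). For the second, each bit occurs in at most one equation, because the names are distinct. Either bit of an equation, taken without its partner, is uniform. ■

The following theorem says that, for every loss with a small estimation error, a minimizer for pure noise is nearly optimal for a typical one of our realizable distributions.

**Theorem 3.4** *For every $n\ge1$ and $\beta>0$ there are a pure noise distribution $U$ and a random distribution $T$, with $\mathbb ET=U$, such that the following hold. With probability at least $1-\beta$, the support of $T$ is balanced. For every scheme and every $\theta$,*

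$$\mathbb E\big[\mathcal E_T(\theta)-W(T)\big]\le\mathcal E_U(\theta)-W(U)+4e_n. \tag{7}$$

*Moreover, every scheme that satisfies (2) for $\mathcal H_\infty$ has*

$$\psi(1/2)\le4e_n+\eta\qquad\text{for all }n.$$

*In particular, no scheme certifies an error below $1/8$ at any sample size.*

**Proof.** There is nothing to prove for schemes with $e_n=\infty$. Take an integer $M\ge\max\{10^6n,1/\beta\}$, and put $B=M^3$ and $P=M^9$. Let $U$ be uniform on $\mathcal X_P\times\{0,1\}$.

Let $\Gamma$ have $B$ blocks of $M$ vertices, two vertices being adjacent exactly when they lie in different blocks. Give the vertices independent uniform names in $\{1,\dots,P\}$ and independent uniform binary labels. If the names are distinct, generate the examples from $\Gamma$. Otherwise choose all the $c_p$ independently and uniformly. Let $Q_i$ be the empirical distribution of block $i$.

A block contains no edge. By Lemma 3.3, its vectors $c_p$ are independent and uniform given all names and labels. So each block, taken alone, consists of $M$ independent draws from $U$. Theorem 2.3 applies with $U_i=U$, and (4) becomes (7).

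The distribution $T$ is obtained by drawing $M$ vertices uniformly. Its support is balanced if all names are distinct and the drawn vertices lie in different blocks. This fails with probability at most

$$\frac{(BM)^2}{2P}+\frac{M^2}{2B}=\frac1M\le\beta.$$

Hence (5) gives $\psi(1/2-1/M)\le4e_n+\eta$. Let $M\to\infty$, using the continuity of $\psi$ on $(0,1)$. Finally, $\psi(1/8)\le\psi(1/2)/4\le e_n+\eta$ by convexity. ■

**Remark 3.5** Since $U$ and $T$ do not depend on the scheme, the theorem extends to several stages by the argument used for statistical queries (Kearns, 1998). Suppose that a deterministic procedure poses $s$ risk minimization problems in turn, each with $e_n\le\kappa$ for some $\kappa>0$, and each depending on the earlier answers. Its only access to the distribution is that it receives, for each problem, an arbitrary point of excess risk at most $\gamma$.

Answer each problem by a point of excess risk at most $\kappa$ under $U$. The final classifier does not depend on $T$, so its mean error is at least $1/2$. By (7) and Markov's inequality, all the answers are admissible for $T$ with probability at least $1-5s\kappa/\gamma$. Letting $\beta\to0$, the worst-case error of the procedure on realizable distributions is at least $1/2-5s\kappa/\gamma$.

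**Remark 3.6** Take for $\Psi$ the classification error on any class containing $\mathcal H_\infty$. Then (2) holds with $\psi(t)=t$ and $\eta=0$, so $e_n\ge1/8$. Thus no such class is agnostically learnable by a proper learner, even a randomized one.

Similarly, suppose that a class of binary functions contains an extension of every balanced set. Then (7) gives $e_n\ge1/8$ for its classification error, so its VC dimension is infinite. The balanced sets shatter no two points. This recovers the qualitative result of Alon et al. (2021) cited in Section 1, without their use of communication complexity.

We turn to the actual error of empirical risk minimization. As in Theorem 3.3 of Chen and Sun (2006), the empirical risk is minimized up to a vanishing tolerance. Identify a sample $S$ with its empirical distribution, and put

$$\rho_\gamma(D,S)=\sup\big\{\mathcal R_D(C(\theta)):\ \mathcal E_S(\theta)\le W(S)+\gamma\big\}.$$

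**Theorem 3.7** *Consider any scheme that does not depend on $n$ and whose loss takes values in $[0,1]$. There is a positive sequence $\gamma_n\to0$ such that*

$$\liminf_{n\to\infty}\ \sup_D\ \mathbb E_{S\sim D^n}\,\rho_{\gamma_n}(D,S)\ge\frac12,$$

*where $D$ ranges over the distributions realizable by $\mathcal H_\infty$.*

**Proof.** In this proof, names are drawn from $\{1,\dots,P\}$ uniformly without replacement, and labels are independent uniform bits. Let $a_{k,P}$ be the expectation of $W$ at the uniform distribution on examples generated from a $k$-clique. That distribution is the average of the uniform distributions on its subsets of size $k-1$. By Lemma 3.3 and concavity, $a_{k,P}$ is nondecreasing in $k$.

By a diagonal argument, there is a sequence of values $P\to\infty$ along which $a_{k,P}\to a_k$ for every $k$. The $a_k$ are nondecreasing and have a limit $a_\infty\le1$. Put

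$$\gamma_n=(a_\infty-a_n+2/n)^{1/2}.$$

Fix $n\ge2$ and put $k=n^3$. Choose $P\ge2k$ in the sequence with $a_{k,P}-a_{n,P}\le a_\infty-a_n+1/n$. Let $\Gamma$ be the union of two $k$-cliques with exactly $n$ common vertices. Generate examples from $\Gamma$. Let $D$ and $D'$ be uniform on the two cliques, and let $S$ list the common examples. Then $D$ is realizable. Given $D$, the list $S$ is a sample without replacement from $D$. The same holds for $D'$.

Choose $\theta'$ as a function of $D'$ alone, with $\mathcal E_{D'}(\theta')\le W(D')+1/n$. Then

$$\mathbb E\big[\mathcal E_S(\theta')-W(S)\big]\le a_{k,P}+1/n-a_{n,P}\le\gamma_n^2.$$

So $\mathcal E_S(\theta')\le W(S)+\gamma_n$ with probability at least $1-\gamma_n$.

We next show that $\theta'$ is useless for $D$. Let $(x,y)$, with $x=(u,c)$, be the example at a vertex outside the second clique. List the support of $D'$ in order of names as $(x'_j,y'_j)$, $j\le k$. Let $J$ be the set of indices of the common examples. Given $D'$ and $u$, the set $J$ is a uniform $n$-subset and $y$ is an independent uniform bit.

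Given also $J$ and $y$, Lemma 3.3 shows that the bits

$$b_j=\Delta(x,x'_j)\oplus y'_j$$

equal $y$ for $j\in J$, and are independent and uniform for $j\notin J$. They determine the entries of $c$ at the names in $D'$. The other entries of $c$ are independent and uniform. Hence all the information about $y$ in $(D',x)$ lies in $\sum_jb_j$, which is distributed as $ny+\mathrm{Bin}(k-n,1/2)$.

Shifting this binomial law by one changes it in total variation by its largest atom, which is at most $(k-n)^{-1/2}$. Therefore

$$\mathbb E\,\mathcal R_D(C(\theta'))\ge\Big(1-\frac nk\Big)\Big(\frac12-\frac n{2\sqrt{k-n}}\Big)=\frac12-o(1).$$

It follows that $\mathbb E\,\rho_{\gamma_n}(D,S)\ge1/2-o(1)$. Replacing $S$ by an independent sample from $D$ changes this expectation by at most $n^2/k=1/n$. Some value of the random distribution $D$ attains at least the average. ■

## 4. Near Optimality of Weighted Voting Schemes

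In this section there are $K<\infty$ labels. Recall that a class has Natarajan dimension at least $N$ if there are $N$ inputs, with two distinct labels for each, such that all $2^N$ choices between these labels are realized. We begin with the standard upper bound.

**Example 4.1** Let $\mathcal H$ have Natarajan dimension $d$. Let $\Theta$ be the finitely supported probability vectors on $\mathcal H$, and let $p_c(x)$ be the share of votes for label $c$ at $x$. Use the loss $1-p_y(x)$ and decode by plurality. Up to the factor $K/(K-1)$, this is the constrained comparison method over $\mathcal F_{1/(K-1)}$ with the hinge loss $\phi(t)=(\frac1{K-1}-t)_+$ of Lee et al. (2004).

A wrong prediction has $p_y(x)\le1/2$, and $W(D)=0$ for realizable $D$. So (2) holds with $\psi(t)=t/2$ and $\eta=0$. The sets $\{(x,y):h(x)\ne y\}$, $h\in\mathcal H$, have VC dimension $V=O(d\log K)$ (Ben-David et al., 1995). The expected uniform deviation over such a class is $O(\sqrt{V/n})$ (Devroye and Lugosi, 2001). Since the loss is linear in the votes,

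$$e_n=O\Big(\sqrt{d\log K/n}\Big).$$

Thus $O(d\log K)$ samples suffice to certify an error below any fixed $\varepsilon>0$.

We show that no scheme does much better, even on a class for which $O(d)$ samples suffice. The construction of Section 3 uses too many labels for this purpose. We use instead the secret sharing of Shamir (1979): the inputs of one block reveal nothing about the labels, while those of any two blocks determine them.

Fix integers $d,k\ge1$ and put

$$M=dk,\qquad m=30k^2,\qquad r=2(1+M^M).$$

Let $F$ be the field with $2^m$ elements, each element $\sigma$ being written as a bit string $(\sigma_1,\dots,\sigma_m)$. Let $I$ be a set of $m$ nonzero elements of $F$. A *letter* is an element of $I\times F$. Let $\mathcal X_0$ be the set of pairs $(w,a)$, where $w$ is a word of $2r$ letters and $a\in\{1,\dots,m\}$.

A *basic classifier* on $\mathcal X_0$ is specified by a word $v$ of fewer than $r$ letters, two elements $\sigma,\tau\in F$, and a map $\alpha$ from a set of at most $6k$ elements of $I$ into $\{1,\dots,m\}$. For $i\in I$, its *$i$-th branch* is the set of pairs $(w,a)$ in which $w$ begins with $v$ followed by the letter $(i,\sigma+i\tau)$. Its value is

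$$h(w,a)=\begin{cases}*,&\text{if $(w,a)$ lies in no branch},\\ \sigma_a,&\text{if $(w,a)$ lies in branch $i$, and $\alpha(i)$ is defined and equals $a$},\\ \alpha,&\text{otherwise}.\end{cases}$$

Put $\mathcal X=\{1,\dots,d\}\times\mathcal X_0$. A member of $\mathcal H_{d,k}$ is obtained by choosing a basic classifier on each of the $d$ copies of $\mathcal X_0$, and then changing at most $d$ values to $0$ or $1$. The number of labels is at most

$$3+(m^2+1)^{6k}=2^{O(k\log(k+1))}. \tag{8}$$

It depends on neither $d$ nor $r$.

**Lemma 4.2** *For every sample labelled by a member of $\mathcal H_{d,k}$, a classifier that agrees with the sample can be reconstructed from at most $5d$ of its examples and $O(d)$ further bits. Consequently, $\mathcal H_{d,k}$ has Natarajan dimension $O(d)$, and for $n\ge d$ it is learnable with expected error $O\big(\frac dn\log\frac{2n}d\big)$ on realizable distributions. The implied constants are absolute.*

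**Proof.** Keep the examples at the changed inputs, of which there are at most $d$, and let them override the reconstruction. It remains to treat one basic classifier, using four examples and $O(1)$ bits that record the case and the roles of the examples.

If all labels are $*$, reconstruct the constant $*$.

If the sample meets two branches, keep an example from each. Their longest common prefix is $v$, and their next letters determine $\sigma$ and $\tau$. If the label $\alpha$ occurs, keep one such example, which then determines the classifier. Otherwise predict $\sigma_a$ on the branches and $*$ elsewhere.

If the sample meets exactly one branch, let $v'$ be the longest common prefix of the words of its examples in that branch. Keep two of these examples, possibly equal, whose longest common prefix is $v'$. The inputs beginning with $v'$ all lie in that branch. Predict $*$ on every other input. Within the branch, the label is binary for at most one value of $a$ and equals $\alpha$ for the others. So it suffices to keep one example of each kind that occurs.

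A compression to $s$ examples and $O(s)$ bits gives expected error $O(\frac sn\log\frac{2n}s)$ for $n\ge s$ (Littlestone and Warmuth, 1986). This proves the error bound. Finally, if the Natarajan dimension is $N\ge5d$, counting compressed samples gives $2^N\le2^{O(d)}(2eN/5d)^{5d}$. Hence $N=O(d)$. ■

**Theorem 4.3** *There are absolute constants $c>0$ and $K_0$ with the following property. For all $K\ge K_0$ and $d\ge1$, there is a finite class with at most $K$ labels that satisfies the conclusions of Lemma 4.2, and for which every scheme satisfying (2) has*

$$\psi(1/4)\le5e_n+\eta\qquad\text{whenever}\qquad1\le n\le\frac{c\,d\log K}{\log\log K}.$$

*In particular, no scheme certifies an error below $1/20$ at these sample sizes.*

**Proof.** Let $k$ be the largest integer for which the left side of (8) is at most $K$. Then $k=\Omega(\log K/\log\log K)$. For small enough $c$, the condition on $n$ therefore implies $M=dk\ge10^6n$. We use the class $\mathcal H_{d,k}$ and may assume that $e_n<\infty$.

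A *state* is a tuple $\mathbf v=(v^1,\dots,v^d)$ of words of a common length $\ell\le r$. Define a pure noise distribution $U_{\mathbf v}$ as follows. Choose a copy $j$ uniformly, then $w$ uniformly among the words beginning with $v^j$, and then $a$ and the binary label uniformly.

Fix a state with $\ell<r$. We construct blocks to which Theorem 2.3 applies. Draw independent uniform triples

$$(j_t,a_t,y_t)\in\{1,\dots,d\}\times\{1,\dots,m\}\times\{0,1\},\qquad t=1,\dots,M.$$

Define $\sigma^j\in F$ by $\sigma^j_a=y_t$ for the first $t$ with $(j_t,a_t)=(j,a)$, and by $\sigma^j_a=0$ if there is no such $t$. Draw $\tau^1,\dots,\tau^d$ independently and uniformly from $F$. For $i\in I$, let $\mathbf v(i)$ be the state obtained by appending the letter $(i,\sigma^j+i\tau^j)$ to $v^j$, for each $j$.

For every pair $(i,t)$, extend the $j_t$-th word of $\mathbf v(i)$ by independent uniform letters to a full word $w_{i,t}$. Let $Q_i$ be the empirical distribution of the examples

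$$z_{i,t}=\big((j_t,w_{i,t},a_t),\,y_t\big),\qquad t=1,\dots,M.$$

Fix $i$. Since $i\ne0$, the vector $(\sigma^j+i\tau^j)_{j\le d}$ is uniform and independent of the triples. So, given $\mathbf v(i)$, the examples $z_{i,t}$ are $M$ independent draws from $U_i=U_{\mathbf v(i)}$. Moreover,

$$\frac1m\sum_{i\in I}\mathbb E\,U_{\mathbf v(i)}=U_{\mathbf v}. \tag{9}$$

The distribution $T$ of Theorem 2.3 consists of the examples $z_{i_s,t_s}$, $s\le M$, for independent uniform pairs $(i_s,t_s)$. We claim that it is realizable with probability at least $3/4$. Discard a draw $s$ in each of the following cases.

(a) Another draw has the same index $i$ and lies in the same copy. This has probability at most $\frac Mm\big(\frac1M+\frac1d\big)=\frac{k+1}m$.

(b) Some $t\ne t_s$ has $(j_t,a_t)=(j_{t_s},a_{t_s})$. This has probability at most $\frac M{dm}=\frac km$.

(c) The draw is not among the first $6k$ draws in its copy.

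The expected number of draws discarded by (a) or (b) is at most $3kM/m=d/10$. The number $N_j$ of draws in copy $j$ has mean $k$. Conditioning on the triples shows that its variance is at most $2k$. Since $(N_j-6k)_+\le(N_j-k)^2/(20k)$, rule (c) discards at most $d/10$ draws in expectation. Thus more than $d$ draws are discarded with probability at most $1/5$.

The last $r$ letters of the words $w_{i,t}$ are independent and uniform. So two draws with different pairs $(i,t)$ have the same input with total probability at most $M^22^{-30r}<1/20$. Otherwise $T$ gives each input a single label.

Suppose that neither exceptional event occurs. For each copy $j$, set $\alpha^j(i_s)=a_{t_s}$ for the retained draws in that copy. By (a) and (c), this is a well-defined map on at most $6k$ elements. By (b), $\sigma^j_{a_{t_s}}=y_{t_s}$. Hence the basic classifier $(v^j,\sigma^j,\tau^j,\alpha^j)$ is correct on the retained draws. At most $d$ changes make these classifiers correct on the discarded draws too. This proves the claim.

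Let $\mathbf v'=\mathbf v(i)$ for a uniformly random $i$. By (5) with $\beta=1/4$,

$$\psi(1/4)-4e_n-\eta\le W(U_{\mathbf v})-\mathbb E\,W(U_{\mathbf v'}). \tag{10}$$

Start from the state $\mathbf v_0$ of empty words and repeat this random step $r$ times, arriving at $\mathbf v_r$. By (9), $\mathbb E\,U_{\mathbf v_r}=U_{\mathbf v_0}$. Summing (10) and applying Lemma 2.2 gives

$$r\big(\psi(1/4)-4e_n-\eta\big)\le W(U_{\mathbf v_0})-\mathbb E\,W(U_{\mathbf v_r})\le2(1+M^M)\,e_n=re_n.$$

This is the stated inequality. The last assertion follows from $\psi(1/20)\le\psi(1/4)/5\le e_n+\eta$. ■

**Remark 4.4** By Example 4.1 and Theorem 4.3, the worst-case sample size at which the best scheme certifies an error below $1/20$, over classes of Natarajan dimension $O(d)$, is $d\log K$ up to a factor $O(\log\log K)$. In this sense, giving up convexity, votes or plurality decoding gains almost nothing. We do not know whether the factor $\log\log K$ can be removed. We also do not characterize the classes with infinitely many labels on which some scheme succeeds.
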